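# In Search of Low-Dimensional Structure in a Log-Concave Background

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-Gaussian component analysis looks for a linear map $T$ of small rank $m$ such that the data density is proportional to $g(Tx)q(x)$, where the background $q$ is Gaussian. We allow $q$ to be *any* isotropic log-concave density on $\mathbb R^d$. For a fixed bounded $g$ and a random $T$, we show that the exponent $k$ governing the Gaussian problem governs all these backgrounds.

Given a second sample from the otherwise unknown $q$, a polynomial-time method recovers the row space of $T$ from $\tilde O(d^{\max(k,2)/2})$ observations. If $g$ is also bounded away from zero, then for every such $q$, low-degree estimators need $d^{k/2}$ observations up to logarithmic factors, even in a more informative experiment.

If $m=1$, $k\ge3$, and $g$ times the normal density is not log-concave, the second sample is unnecessary: $\tilde O(d^{\max(k,4)/2})$ observations give any fixed accuracy. The running time is then polynomial when the Poincaré constant of $q$ is bounded, and quasi-polynomial in general. Finally, for non-random $T$ and a background in a known exponential family, we obtain the parametric rate up to logarithms, under moment and non-degeneracy conditions.

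## 1 Introduction

### 1.1 Setting and general principle

Consider $n$ independent observations in $\mathbb R^d$ with density
$$p(x)\propto g(Tx)\,q(x),$$
where $T$ is an unknown $m\times d$ matrix, $m$ is small, and $g$ is an unknown function. The task is to estimate the row space of $T$. Blanchard et al. [2006] introduced this model, with $q$ Gaussian, as *Non-Gaussian Component Analysis* (NGCA). Their principle is to describe the uninteresting part of the data and to look for whatever departs from it. They remark that another family, such as the Laplace distributions, could serve as the uninteresting part, but they do not pursue this.

The Gaussian case is now well understood. Tan and Vershynin [2018] and Goyal and Shetty [2019] gave polynomial algorithms. If the first non-Gaussian moment of a one-dimensional signal has order $k$, about $d^{k/2}$ observations suffice, and lower bounds for restricted classes of algorithms indicate that they are needed [Diakonikolas et al., 2017, Mao and Wein, 2021, Dudeja and Hsu, 2024]. Damian et al. [2024, 2025] found the corresponding exponents for regression on $m$ linear forms of a Gaussian vector.

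Much less is known for other backgrounds. Joshi et al. [2025] and Latourelle-Vigeant and Misiakiewicz [2026] obtained sharp results for spherically symmetric laws, by harmonic analysis. Zweig et al. [2023] studied gradient descent with a known link, and their results without symmetry concern small exponents. Estimators based on the score $\nabla\log q$ apply more widely [Janzamin et al., 2014, Babichev and Bach, 2018, Tian, 2026], and Sugiyama et al. [2011] proposed a two-sample method. To our knowledge, neither the upper nor the lower bound $d^{k/2}$ was known for general log-concave $q$.

Most projections of such a $q$ are nearly Gaussian [Diaconis and Freedman, 1984, Hall and Li, 1993], but this settles neither bound. An algorithm must search all directions, and a product Laplace background has $d$ strongly non-Gaussian directions of its own. Conversely, a typical projection is Gaussian only up to an error polynomial in $1/d$, which a polynomial sample might exploit.

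We prove both bounds for every isotropic log-concave $q$. The table omits logarithmic factors. In its first three rows, $g$ is fixed and bounded, and $k$ is its exponent in the Gaussian problem.

| Information on $q$ | $T$ | Further conditions | Sample size |
|---|---|---|---|
| A sample (Theorem 3.1) | random | none | $d^{\max(k,2)/2}$ suffices |
| Complete (Theorem 3.2) | random | $g$ bounded below | $d^{k/2}$ is needed by low-degree estimators |
| Only log-concavity (Theorem 3.3) | random | $m=1$, $k\ge3$, signal not log-concave | $d^{\max(k,4)/2}$ suffices |
| Score known up to $L$ features (Theorem 3.4) | arbitrary | moment bounds, signal visible at order $k$ | $d^{k/2}+d+L$ suffices |

The algorithms take polynomial time, except that the one in the third row is quasi-polynomial if the Poincaré constant of $q$ is not bounded.

### 1.2 Presentation of the method

For Gaussian data, Hermite tensors are useful because their covariance is bounded independently of $d$. We need a substitute that can be computed without knowing $q$. Take independent points $X_0,\dots,X_{N-1}$ and put
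$$\tilde X=\sum_{a=0}^{N-1}\omega^aX_a,\qquad \omega=e^{2\pi i/N}.\tag{1}$$
If the points have the same law, the moments of $\tilde X$ of orders $1,\dots,N-1$ vanish by symmetry. The Poincaré inequality can then be iterated, and it bounds the covariance of the tensor powers of $\tilde X$. We use these powers as index functions and, as in NGCA, apply a principal component analysis to the vectors they produce.

The combination (1) comes from Good's [1975] formula for cumulants. Iterating the Poincaré inequality on polynomials whose derivatives are centered, and estimating these polynomials from auxiliary points, are ideas of Liu and Li [2022]. Our spectral step is a split-sample form of the tensor unfolding in Damian et al. [2025] and Joshi et al. [2025]. The random contractions in Section 3.3 follow Ma et al. [2016] and Schramm and Steurer [2017].

There are three new ingredients. Proposition 2.3 shows that the tensors we estimate nearly point into a random target space, whatever the background. The lower bound holds conditionally on any nearly orthogonal design. Finally, the distance to the log-concave laws serves as a projection index that tells the signal from the background.

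Section 2 sets up the model. Section 3 gives the procedures and theorems, and Section 4 gives examples. Proofs are in the appendices.

## 2 Theoretical framework

### 2.1 Main model

We allow a label $Y\in[0,1]$, with a reference probability measure $\nu$. The pair $(X,Y)$ has density
$$p(x,y)=c_T^{-1}\,g(Tx,y)\,q(x)\tag{2}$$
with respect to $dx\,\nu(dy)$. When $\nu$ is a point mass, this is the model of the introduction. When $\int g(z,y)\,\nu(dy)=1$ for all $z$, it is a multi-index *regression* model with covariate density $q$. The target $\mathcal I$ is the row space of $T$, and $\Pi$ is its orthogonal projector. We call $T$ *random* if its entries are independent $\mathcal N(0,1/d)$. Then $\mathcal I$ is uniformly distributed.

A law is *isotropic* if it has mean zero and identity covariance. It has *Poincaré constant* at most $P$ if $\operatorname{Var}f\le P\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$. Every isotropic log-concave law on $\mathbb R^d$, $d\ge 2$, has Poincaré constant at most $C\log d$ [Klartag, 2023].

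**Notation.** The dimension $d$ is sufficiently large throughout. The parameter $\ell\ge\log(nd)$ collects logarithmic factors, and $a\lesssim b$ means $a\le\ell^Cb$. Constants $C,c$ depend only on $m$, on fixed degrees and, where $g$ is fixed, on $g$. They never depend on $q$. We call $q$ *admissible* if it is isotropic with Poincaré constant at most $\ell$. Thus all isotropic log-concave laws are admissible with $\ell=O(\log nd)$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\lambda$ for the $L^\lambda$ norm. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. We write $\|\cdot\|$ for the operator norm; for a tensor, the first index is set against the others. The standard Gaussian law is $\gamma$, and $\mathrm{He}_\alpha$ are the Hermite polynomials.

### 2.2 The Gaussian exponent

Let $g\ge0$ be fixed and bounded, with $\int g\,d\gamma\,d\nu=1$. We assume that $m$ is minimal: $g$ is not almost everywhere a function of $y$ and of the projection of $z$ on a proper subspace.

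For a proper subspace $\mathcal W\subset\mathbb R^m$, possibly $\{0\}$, write $z=z_{\mathcal W}+z_\perp$. Let $k(\mathcal W)$ be the least $j\ge1$ such that $z_\perp\mapsto g(z_{\mathcal W}+z_\perp,y)$ has a nonzero Hermite component of degree $j$, for a set of $(z_{\mathcal W},y)$ of positive measure. Put
$$k(g)=\max_{\mathcal W}k(\mathcal W).$$
This is finite by Lemma B.4, and it does not involve $q$. For regression it is the generative leap exponent of Damian et al. [2025]. For $m=1$ without labels, it is the order of the first moment in which the *signal law* $g\gamma$ differs from $\gamma$.

### 2.3 Key results

The first result extends the identity of Blanchard et al. to exponential families. Suppose that
$$\nabla\log q=s_0+\Theta\varphi,\tag{3}$$
where $s_0:\mathbb R^d\to\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R^L$ are known and the matrix $\Theta$ is not. We allow $L=0$. A centered Gaussian of unknown covariance has $s_0=0$ and $\varphi(x)=x$.

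**Proposition 2.1** *Assume (2) and (3), with $T=U^\top$ and $U^\top U=I$. Let $q$ and $g(\cdot,y)$ be positive and locally Lipschitz, and let $\varphi$ be locally Lipschitz. Assume that $s_0$, $\varphi$, $\nabla\varphi$ and $\zeta=\nabla_z\log g(U^\top X,Y)$ are in $L^2(p)$, and that $\mathbb E\varphi\varphi^\top$ is invertible. Put*
$$\Theta_*=-\mathbb E[\nabla\varphi^\top+s_0\varphi^\top]\,(\mathbb E\varphi\varphi^\top)^{-1},\qquad s_*=s_0+\Theta_*\varphi.\tag{4}$$
*Let $\xi$ be the residual of the linear regression of $\zeta$ on $\varphi(X)$. If $H(x,y)$ is locally Lipschitz in $x$ and $H,\nabla_xH\in L^2(p)$, then*
$$\mathbb E[\nabla_xH+s_*H]=-U\,\mathbb E[H\xi]\in\mathcal I.$$

Formula (4) is a score matching fit [Hyvärinen, 2005] that ignores $g$. Its bias lies in $\mathcal I$.

For a law with moment generating function $M$, the cumulant tensors $\kappa_j$ and the *Appell tensors* $A_j(x)$ are defined by
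$$\log M(t)=\sum_{j\ge1}\frac{\langle\kappa_j,t^{\otimes j}\rangle}{j!},\qquad \frac{e^{t\cdot x}}{M(t)}=\sum_{j\ge0}\frac{\langle A_j(x),t^{\otimes j}\rangle}{j!}.$$

**Proposition 2.2** *Let $\mu$ have Poincaré constant at most $P$, and let $N\ge2$. Let $X_0,\dots,X_{N-1}$ be independent, each with law at most $G\mu$, and define $\tilde X$ by (1).*

*(a) For $0\le j<N$, $\lambda\ge2$ and any complex tensor $b$,*
$$\|\langle b,\tilde X^{\otimes j}\rangle\|_\lambda\le C_NG^{N/2}(\lambda^2P)^{j/2}|b|.$$

*(b) If $X_1,\dots,X_{N-1}$ have a common law with Appell tensors $A_j$, then $\mathbb E[\tilde X^{\otimes j}\mid X_0]=A_j(X_0)$ for $j<N$.*

*(c) If $X_0$ has this law too, then $\mathbb E\tilde X^{\otimes N}=N\kappa_N$, and every flattening of $\kappa_N$ has operator norm at most $C_NG^NP^{N/2}$.*

The third result replaces Proposition 2.1 when the score is unknown. For $f:\mathbb R^m\to\mathbb R$, put $\tau_j(f)=\mathbb E_q[f(TX)A_j(X)]$, using the Appell tensors of $q$.

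**Proposition 2.3** *Let $q$ be admissible and $T$ random. Fix a measurable $f$ of polynomial growth and integers $j,a,b\ge1$ with $a+b\ge3$. With probability at least $1-\ell^{-2}$, we have $\|TT^\top-I\|\lesssim d^{-1/2}$ and:*

*(a) $\big|\mathbb E_qf(TX)-\int f\,d\gamma\big|\lesssim d^{-1/4}$;*

*(b) $\|\kappa_{a+b}(t_1,\dots,t_a,\cdot)\|\lesssim d^{-1/2}$, where $\kappa_{a+b}$ is the cumulant tensor of $q$ and $t_1,\dots,t_a$ are any rows of $T$, possibly repeated;*

*(c) $|\tau_j(f)|\lesssim1$ and $\|(I-\Pi)\tau_j(f)\|\lesssim d^{-1/4}$, where $I-\Pi$ acts on the first index.*

## 3 Procedure

### 3.1 Principle

We build an orthonormal matrix $W$ one column at a time. There are two versions: version B uses a background sample from $q$, and version S uses an estimate $\hat s$ of $s_*$. The tuning parameters are $m$ and two integers $k,R$.

A *block* consists of one observation $(X_0,Y_0)$ and auxiliary points $X_1,\dots,X_k$. These come from the background sample in version B and from the data in version S. Form $\tilde X$ by (1), with $N=k+1$. The index functions are
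$$H=h(W^\top X_0,Y_0)\,\tilde X_{i_1}\cdots\tilde X_{i_j},\qquad 0\le j\le k-1,$$
where $h$ is a monomial of degree at most $R$ and $i_1,\dots,i_j$ range over the coordinates. Let $Z$ be the matrix with one column for each $H$, equal to
$$\tilde XH\quad\text{(version B)},\qquad\qquad \nabla_{X_0}H+\hat s(X_0)H\quad\text{(version S)}.\tag{5}$$
By Section 2.3, the columns of $\beta(W)=\mathbb EZ$ lie near $\mathcal I$ when those of $W$ do. There are of order $d^{k-1}$ columns, too many to estimate $\beta$ in operator norm. A principal component analysis only needs $\beta\beta^\top$, which we estimate by multiplying two independent averages.

### 3.2 Full procedure

> **Algorithm 1.**
>
> 1. Split each sample into $2m+2$ equal parts. In version S, compute $\hat s$ from the first part by using empirical means in (4). Start with $W$ empty.
> 2. Repeat $m$ times. Divide two unused parts into blocks, and let $\bar Z'$ and $\bar Z''$ be the two averages of $Z$. Append to $W$ the leading left singular vector of $(I-WW^\top)\operatorname{Re}(\bar Z'\bar Z''^*)$.
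> 3. In version B, output $\hat\Pi=WW^\top$. In version S, average the columns of $Z$ with $j=0$ over the last part. Output the projector $\hat\Pi$ on the $m$ leading left singular vectors of that average.

For fixed $m,k,R$, the running time is polynomial in $n$ and $d$.

### 3.3 A procedure for an entirely unknown background

Let $m=1$, without labels. With no score and no background sample, non-Gaussianity does not single out the signal. We therefore compute a list of candidate directions and compare them by the index
$$\Delta(\mu)=\inf\{W_1(\mu,\mu'):\ \mu'\text{ log-concave on }\mathbb R\}.$$
Here $W_1$ is the Wasserstein distance, and point masses count as log-concave. Convolution preserves log-concavity. Hence, if $V$ is log-concave and independent of $S$,
$$\Delta(\rho S+V)\le|\rho|\,\Delta(S).\tag{6}$$

> **Algorithm 2.** The parameters are $k\ge3$, $\Lambda\ge1$ and $\delta>0$.
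>
> 1. Split the data into four parts. Whiten using the second-moment matrix of the first part.
> 2. Divide the next two parts into blocks of $N=k$ observations. Flatten $Z=\tilde X^{\otimes k}/k$ to size $d^2\times d^{k-2}$, and form the averages $\bar Z'$ and $\bar Z''$.
> 3. By semidefinite programming, find $\Gamma$ such that
> $$0\preceq\Gamma\preceq\Lambda^2I,\qquad\sum_{i=1}^d(e_i\otimes I)^\top\Gamma(e_i\otimes I)\preceq\Lambda^2I,\qquad\|\Gamma-\operatorname{Re}(\bar Z'\bar Z''^*)\|\le\delta^2.$$
> 4. Draw $d^{C\Lambda^2/\delta^2}$ vectors $w\sim\mathcal N(0,I_d)$. For each, list the leading left singular vector of $(w\otimes I)^\top\Gamma^{1/2}$.
> 5. On the last part, estimate $\Delta$ within $\delta$ for the projection on each listed vector. Output the linear form with the largest estimate.

Appendix A.7 describes the estimate used in step 5.

### 3.4 Theoretical bounds

In the first three theorems, $g$ is fixed as in Section 2.2, and probabilities include the draw of $T$.

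**Theorem 3.1** *Let $q$ be admissible, $T$ random and $k=k(g)$. Let $R$ be a sufficiently large constant depending on $g$. Given $n\ge d$ observations from $p$ and $n$ from $q$, version B of Algorithm 1 satisfies, with probability at least $1-1/\ell$,*
$$\|\hat\Pi-\Pi\|\le\ell^C\left(\frac{d^{k/2}}n+\sqrt{\frac dn}+d^{-1/4}\right).$$

In regression no second sample is needed, since half of the covariates can serve as one.

We prove the converse in a more informative experiment. Let $g\le G$. In the *selection experiment* we observe $x_1,\dots,x_n$, drawn independently from $q$, and a label for each. The label $Y_i$ has density $g(Tx_i,\cdot)/(2G)$ with respect to $\nu$, and takes the value "rejected" with the remaining probability.

The accepted pairs are a sample from $p$, of size of order $n$ with high probability. Using disjoint halves, one can therefore extract both samples of Theorem 3.1 in linear time.

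An estimator has *degree* at most $D$ if it is a sum of matrix-valued terms, each depending on at most $D$ labels. The terms may depend arbitrarily on $q$, $g$ and all of $x_1,\dots,x_n$.

**Theorem 3.2** *Let $q$ be admissible, $T$ random, $1/G\le g\le G$ and $k=k(g)$. If $n\le\ell^{-C}d^{k/2}$, then every estimator $F$ of degree at most $\ell$ in the selection experiment satisfies*
$$\mathbb E|F-\Pi|^2\ge1-1/\ell.$$
*In a regression model, the same bound holds for the original data.*

**Comments.**

1. For $k(g)\ge2$, the two sample sizes agree up to logarithms for each isotropic log-concave background separately.
2. For $m=1$, the estimator $F=0$ has risk $1$. In general, the bound says that essentially a whole direction is missed.
3. One may take $\ell$ to be a small power of $d$. Thus $n\le d^{k/2-\varepsilon}$ excludes degree $d^{c\varepsilon}$.
4. This notion of degree is the coordinate degree of Kunisky [2025], applied to estimation as in Schramm and Wein [2022]. Such bounds are evidence of computational hardness. They do not cover all efficient algorithms, and they can be beaten in noiseless problems [Zadik et al., 2022].

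**Theorem 3.3** *Let $m=1$, without labels. Suppose that $k=k(g)\ge3$ and that $g\gamma$ is not log-concave. Let $q$ be isotropic and log-concave, with Poincaré constant at most $P=O(\log d)$, and let $T$ be random. Suppose that we observe only $QX_1,\dots,QX_n$, where $Q$ is an unknown invertible matrix.*

*Fix $\varepsilon>0$. There are parameters $\Lambda,\delta$, depending only on $g,\varepsilon,P$, for which the following holds. From*
$$n=\lceil(\log d)^C\,d^{\max(k,4)/2}\rceil$$
*observations, Algorithm 2 returns in time $d^{O(P^k)}$ a linear form $\hat w$ such that the angle between $Q^\top\hat w$ and $\mathcal I$ is at most $\varepsilon$. The probability of failure tends to zero as $d\to\infty$, uniformly in $q$ and $Q$. The constant in the time exponent depends on $g$ and $\varepsilon$.*

**Comments.**

1. The condition $k(g)\ge3$ says that the signal law has mean zero and variance one.
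2. For $k\ge4$ and $g$ bounded below, the sample size matches Theorem 3.2. Not knowing the background then costs at most logarithmic factors in $n$, relative to that bound.
3. Some condition on $g\gamma$ is needed to single out one direction, since $q$ may have a coordinate with any isotropic log-concave law.

The last theorem concerns an arbitrary subspace, and $g$ may depend on $d$.

**Theorem 3.4** *In the setting of Proposition 2.1, fix $k,R\ge1$ and assume the following.*

*(i) The law of $X$ is at most $\ell\mu$, where $\mu$ has Poincaré constant at most $\ell$ and mean of norm at most $\ell$.*

*(ii) $\mathbb E\varphi\varphi^\top\succeq I/\ell$. For all unit vectors $u,b$, the variables $u\cdot s_0$, $b\cdot\varphi$ and $u\cdot\nabla(b\cdot\varphi)$ have $L^{\log n}(p)$ norm at most $\ell$.*

*(iii) For every choice of orthonormal coordinates $z=U^\top X$ on $\mathcal I$ and every $0\le r<m$, there are an index $a>r$ and a monomial $H(z,y)$ with $|\mathbb E[H\xi_a]|\ge1/\ell$. The monomial has total degree at most $R$, and degree at most $k-1$ in $z_{r+1},\dots,z_m$.*

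*If $n\ge\ell^C(d^{k/2}+d+L)$, then with probability at least $1-1/\ell$, version S of Algorithm 1 satisfies*
$$\|\hat\Pi-\Pi\|\le\ell^C\sqrt{(d+L)/n}.$$
*Here $C$ depends only on $m,k,R$.*

**Comments.**

1. The nuisance matrix $\Theta$ has $dL$ entries, but its cost in observations is only $d+L$.
2. Suppose that $L=0$, that $q$ is admissible with $\ell$ polylogarithmic in $d$, and that $g$ is fixed, Lipschitz in $z$ uniformly in $y$, and bounded above and below. For random $T$, condition (iii) then holds with high probability with $k=k(g)$; see Appendix A.5. So Theorem 3.2 matches this result too, when $k\ge2$.

## 4 Examples

**(A) A Laplace background with unknown mixing.** A product of variance-one Laplace laws has Poincaré constant $2$. Theorem 3.3 therefore gives a polynomial-time method when the background is an unknown linear image of independent Laplace variables.

Suitable signals exist for every $k\ge3$. Let $\pi_k$ be the orthogonal polynomial of degree $k$ for $\gamma$ restricted to $[-1,1]$, and put $g=1+c\,\pi_k\mathbf 1_{[-1,1]}$ with $c$ small. Then $k(g)=k$. The density $g\gamma$ is positive and has a jump, so it is not log-concave.

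**(B) Classification with unknown covariate law.** Let $X$ be isotropic and log-concave, for instance uniform on a convex body. Let the label record the sign of $\prod_{a\le m}(TX)_a$, flipped with probability $1/10$, where $T$ is random and $m\ge2$. The first nonconstant Hermite component is a multiple of $z_1\cdots z_m$, which depends on every direction. Hence $k(g)=m$, and Theorems 3.1 and 3.2 both give $d^{m/2}$.

**(C) All subspaces at once.** Let $g$ be unlabelled, continuously differentiable with bounded gradient, and bounded above and below. Suppose that $\partial_eg\ne0$ almost everywhere for each unit vector $e$. Then condition (iii) of Theorem 3.4 holds with $L=0$ and one value of $k$, for *all* isotropic log-concave $q$ and *all* $U$.

Indeed, the law $\mu$ of $U^\top X$ under $q$ ranges over the weakly compact set of isotropic log-concave laws on $\mathbb R^m$. These have uniformly exponential tails, so polynomials are dense in $L^2(\mu)$. For each $(\mu,e)$, some polynomial $H$ thus has $\int H\,\partial_eg\,d\mu\ne0$. This integral is continuous in $(\mu,e)$, and a finite subcover gives uniform constants. The resulting $k$ may exceed $k(g)$.

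## 5 Conclusion

For a fixed bounded $g$ and a random subspace, the sample size $d^{\max(k,2)/2}$ of Gaussian NGCA suffices, up to logarithms, for every isotropic log-concave background from which a sample is available. When $k\ge2$ and $g$ is bounded below, no such background makes the problem polynomially easier for low-degree estimators. For one standardized signal that is not log-concave, the uninteresting class can be taken to be all log-concave laws.

Some cases remain untreated. Theorem 3.3 covers one direction only, and for $k=3$ it leaves a gap between $d^{3/2}$ and $d^2$. Its running time would be polynomial for all log-concave backgrounds given a dimension-free bound on their Poincaré constants; we use only the logarithmic bound.

## A Proofs of the theorems

### A.1 Proof of Proposition 2.1

We have $\nabla_x\log p=s_0+\Theta\varphi+U\zeta$. Integrate by parts against a cutoff tending to $1$. The integrability assumptions give
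$$\mathbb E[\nabla_xH+(s_0+\Theta\varphi)H]=-U\,\mathbb E[\zeta H].$$
Taking for $H$ the coordinates of $\varphi$ shows that $\Theta_*=\Theta+U\,\mathbb E[\zeta\varphi^\top](\mathbb E\varphi\varphi^\top)^{-1}$. Hence $s_*=s_0+\Theta\varphi+U(\zeta-\xi)$. Substituting this in the display proves the claim. ∎

### A.2 Proof of Proposition 2.2

(a) A change of measure costs $G^{N/\lambda}$, so assume that all $X_a$ have law $\mu$. We may take $b$ symmetric. A cyclic shift shows that $\omega\tilde X$ has the law of $\tilde X$. Thus $f=\langle b,\tilde X^{\otimes j}\rangle$ has mean zero for $1\le j<N$.

The gradient of $f$ in $(X_0,\dots,X_{N-1})$ has squared norm
$$Nj^2\sum_{i=1}^d|\langle b(e_i,\cdot),\tilde X^{\otimes(j-1)}\rangle|^2.$$
Inequality (11) of Appendix B and Minkowski's inequality give
$$\|f\|_\lambda^2\le C_N\lambda^2P\sum_i\|\langle b(e_i,\cdot),\tilde X^{\otimes(j-1)}\rangle\|_\lambda^2.$$
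Since $\sum_i|b(e_i,\cdot)|^2=|b|^2$, induction on $j$ proves (a).

(b) Summing over the roots of unity gives
$$\sum_{a=0}^{N-1}\log M(\omega^at)=N\langle\kappa_N,t^{\otimes N}\rangle/N!+O(|t|^{N+1}).$$
So $\prod_{a\ge1}M(\omega^at)$ agrees with $1/M(t)$ up to degree $N-1$, which proves (b).

(c) The same expansion gives $\mathbb E\tilde X^{\otimes N}=N\kappa_N$. For tensors $b,b'$ of orders $j$ and $N-j$, with $0<j<N$,
$$N\langle\kappa_N,b\otimes b'\rangle=\mathbb E\big[\langle b,\tilde X^{\otimes j}\rangle\langle b',\tilde X^{\otimes(N-j)}\rangle\big].$$
Apply the Cauchy–Schwarz inequality and (a) with $\lambda=2$. ∎

### A.3 Proof of Proposition 2.3

It suffices to bound expectations over $T$, since Markov's inequality costs a power of $\ell$. The bound on $TT^\top$ is immediate.

We begin with a kernel estimate. Let $f$ have polynomial growth and Hermite rank at least $i$, and put $\Psi(x,x')=\mathbb E_T[f(Tx)f(Tx')]$. Let $X,X'$ be independent with law $q$. On the event of Lemma B.1, the covariance of $(TX,TX')$ given $X,X'$ is within $\ell^Cd^{-1/2}$ of the identity. Since $f\otimes f$ has rank at least $2i$, Lemma B.2 gives $|\Psi|\lesssim d^{-i/2}$ there. The complement has probability at most $e^{-\ell^2}$, and $\|\Psi(X,X')\|_4\lesssim1$. Hence
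$$\|\Psi(X,X')\|_2\lesssim d^{-i/2}.\tag{7}$$
If $d\le\ell^C$, so that Lemma B.2 does not apply, (7) follows from the $L^4$ bound alone.

(a) Apply (7) to $f-\int f\,d\gamma$, with $i=1$. The expected square of the quantity in (a) is $\mathbb E\Psi(X,X')\lesssim d^{-1/2}$.

(b) View $J(T)=\kappa_{a+b}(t_1,\dots,t_a,\cdot)$ as a $d\times d^{b-1}$ matrix. By Wick's formula, $\mathbb E[t_1\otimes\dots\otimes t_a]$ is zero or a bounded sum of tensor products of matrices $I/d$. Its Euclidean norm is therefore $O(d^{-1/2})$. Proposition 2.2(c) gives $\|\mathbb EJ\|\lesssim d^{-1/2}$.

By (13), it remains to bound matrices of the form $\kappa_{a+b}(t',t_2,\dots,t_a,\cdot)$, where $t'\sim\mathcal N(0,I/d)$ is independent of $T$. Given $T$, this is a Gaussian series with coefficients
$$J_i=d^{-1/2}\kappa_{a+b}(e_i,t_2,\dots,t_a,\cdot).$$
The norm of $\sum J_iJ_i^\top$ is controlled by the flattening that sets the row index against all others. The norm of $\sum J_i^\top J_i$ is controlled by the flattening that sets $i$ and the row index against the remaining $a+b-2\ge1$ indices. Both norms are thus $\lesssim d^{-1}\prod_{h\ge2}|t_h|^2$. Now (12) proves (b).

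(c) Proposition 2.2(a,b) gives $\|\langle b,A_j(X)\rangle\|_2\lesssim|b|$ for every tensor $b$. Hence $|\tau_j(f)|\lesssim\|f(TX)\|_2\lesssim1$.

Split $f$ into a polynomial of degree at most $j$ and a remainder $f_1$ of Hermite rank at least $j+1$. Use two independent blocks from $q$, with $N=j+1$. By Proposition 2.2 and (7),
$$\mathbb E_T|\tau_j(f_1)|^2=\mathbb E\big[\Psi(X_0,X_0')\,(\tilde X\cdot\tilde X')^j\big]\lesssim d^{-(j+1)/2}\,d^{j/2}=d^{-1/2}.$$

For the polynomial part, put $K=\log M$. The tensors $\tau_j(z^\alpha)$ are the Taylor coefficients of
$$\Phi(\theta,t)=\mathbb E_q\big[e^{\theta\cdot TX+t\cdot X}\big]/M(t)=\exp\{K(t+T^\top\theta)-K(t)\}.$$
Differentiating gives
$$\nabla_t\Phi=[\nabla K(t+T^\top\theta)-\nabla K(t)]\,\Phi.$$
Compare coefficients. Up to permutations of its last $j-1$ indices, $\tau_j(z^\alpha)$ is a bounded linear combination of tensors
$$\kappa_{a+b}(t_1,\dots,t_a,\cdot)\otimes\tau_{j-b}(z^{\alpha'}),\qquad a,b\ge1,$$
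whose first index belongs to the first factor. If $a=b=1$, that factor is $t_1\in\mathcal I$, by isotropy, and $I-\Pi$ annihilates it. Otherwise its operator norm is $\lesssim d^{-1/2}$, by (b). The second factor has Euclidean norm $\lesssim1$. This proves (c). ∎

### A.4 Proof of Theorem 3.1

We first analyze the loop, for both versions. In version S we condition on $\hat s$ and assume that $\|u\cdot\hat s(X)\|_{\log n}\lesssim|u|$.

**Lemma A.1** *Let $n\ge d$, and let the points of a block satisfy condition (i) of Theorem 3.4 with a common $\mu$. Suppose that every orthonormal $W_0$ with $r<m$ columns in $\mathcal I$ satisfies*
$$\|(I-\Pi)\beta(W_0)\|\lesssim\delta_0,\qquad\|(\Pi-W_0W_0^\top)\beta(W_0)\|\gtrsim1.\tag{8}$$
*Then, with probability $1-O(\ell^{-2})$, the loop ends with*
$$\|WW^\top-\Pi\|\lesssim\delta_1:=\delta_0+\sqrt{d/n}+d^{k/2}/n.$$

**Proof.** We may assume that $\delta_1$ is less than a large negative power of $\ell$, since otherwise the claim is trivial. By Proposition 2.2(a) and Hölder's inequality, both matrices in (5) satisfy
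$$\|u^*Zb\|_{(\log n)/3}\lesssim|u||b|.$$
For the gradient term, note that differentiating $\langle b,\tilde X^{\otimes j}\rangle$ in the direction $u$ gives a polynomial of the same form, with coefficient norm at most $j|u||b|$. Since $h$ is a monomial, the same estimates give $\|\beta(W)-\beta(W_0)\|\lesssim\|W-W_0\|$.

Suppose inductively that $\|(I-\Pi)W\|\lesssim\delta_1$. Choose an orthonormal $W_0$ in $\mathcal I$ with $\|W-W_0\|\lesssim\delta_1$. Apply Lemma B.3 conditionally on $W$, with $d_1=d$ and $d_2=O(d^{k-1})$. It shows that the matrix in step 2 is within $\ell^C\delta_1$ of
$$(\Pi-W_0W_0^\top)\beta(W_0)\beta(W_0)^\top.$$
This matrix has range in $\mathcal I$ and norm $\gtrsim1$. The new column is therefore within $\ell^C\delta_1$ of $\mathcal I$, and it is orthogonal to $W$. After $m$ steps the claim follows. ∎

We now check (8) for version B. Apply Proposition 2.3 to the finitely many functions $z^\alpha$ and $z^\alpha\int y^ig(z,y)\,\nu(dy)$ with $|\alpha|,i\le R+k$. We may assume that $\ell^Cd^{-1/4}$ is small. Then $c_T\ge1/2$, and the law of $X$ is at most $2(\sup g)\,q$.

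By Proposition 2.2(b), the part of $\beta(W_0)$ indexed by $(h,j)$ is
$$\mathbb E_p[h(W_0^\top X,Y)A_{j+1}(X)].$$
The vector $W_0^\top X$ is a linear function of $TX$ with bounded coefficients. This tensor is thus a bounded combination of the tensors $\tau_{j+1}(f)$, with $f$ among the functions above. The first bound in (8) follows, with $\delta_0=d^{-1/4}$.

Complete $W_0$ to an orthonormal basis $U$ of $\mathcal I$, and put $z=U^\top X$. Then $U^\top=(O+E)T$, where $O$ is orthogonal and $\|E\|\lesssim d^{-1/2}$. Take $h$ and $\alpha$ from Lemma B.4, for the coordinates defined by $O$. Appell tensors commute with linear maps. Contracting with columns of $U$ of index greater than $r$ therefore gives
$$\|(\Pi-W_0W_0^\top)\beta(W_0)\|\ge\big|\mathbb E_p[h(z_1,\dots,z_r,Y)A_\alpha(z)]\big|,$$
where $A_\alpha$ is an Appell polynomial for the law of $z$ under $q$.

By Proposition 2.3(a), the relevant moments under $q$ and $p$ are within $\ell^Cd^{-1/4}$ of those under $\gamma$ and $g\,d\gamma\,d\nu$. The Appell polynomials of $\gamma$ are the Hermite polynomials. So the right-hand side is within $\ell^Cd^{-1/4}$ of $|\int h\,\mathrm{He}_\alpha\,g\,d\gamma\,d\nu|\ge c$. Lemma A.1 completes the proof. ∎

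### A.5 Proof of Theorem 3.4

Apply the first bound of Lemma B.3 to $\varphi\varphi^\top$ and to $\nabla\varphi^\top+s_0\varphi^\top$. By (ii), with probability $1-O(\ell^{-2})$,
$$\|\hat\Theta-\Theta_*\|\lesssim\delta_0:=\sqrt{(d+L)/n},\qquad\|\hat\Theta\|\lesssim1.$$
In particular, $\hat s$ has the moment bound required for Lemma A.1.

Let $\beta_*(W)$ be $\beta(W)$ with $s_*$ in place of $\hat s$. The Cauchy–Schwarz inequality and Proposition 2.2(a) give $\|\beta(W)-\beta_*(W)\|\lesssim\delta_0$. By Propositions 2.1 and 2.2(b), the part of $\beta_*(W)$ indexed by $(h,j)$ equals
$$-U\,\mathbb E\big[h(W^\top X,Y)\,\xi\otimes A_j(X)\big],$$
now with the Appell tensors of the law of $X$. Its range lies in $\mathcal I$ for every $W$. This gives the first bound in (8).

For the second, choose $U$ with first columns $W_0$. A monomial of degree at most $k-1$ in $z_{r+1},\dots,z_m$ is a combination of Appell polynomials of degree at most $k-1$. The coefficients are bounded multiples of moments of $z$, and hence are $\lesssim1$. Condition (iii) therefore gives the second bound in (8).

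By Lemma A.1 and the assumption on $n$, the loop ends with $W$ within any prescribed negative power of $\ell$ of an orthonormal basis of $\mathcal I$. Let $\beta_*^0(W)$ consist of the columns of $\beta_*(W)$ with $j=0$. Condition (iii) with $r=m-1$, applied to every choice of the last basis vector, shows that its $m$-th singular value is $\gtrsim1$. Its range lies exactly in $\mathcal I$. By Lemma B.3, the average in step 3 differs from it by $\lesssim\delta_0$. Hence $\|\hat\Pi-\Pi\|\lesssim\delta_0$. ∎

To justify Comment 2, take $U=T^\top(TT^\top)^{-1/2}$, so that $\xi=(TT^\top)^{1/2}(\nabla_z\log g)(TX,Y)$. By Proposition 2.3(a), $\mathbb E[H\xi_a]=\int H\,\partial_ag\,d\gamma\,d\nu+o(1)$, uniformly over rotations of the coordinates and over polynomials of bounded degree and coefficients. Take $h,\alpha$ from Lemma B.4, an index $a$ with $\alpha_a\ge1$, and $H=h\,\mathrm{He}_{\alpha-e_a}$. Gaussian integration by parts turns the integral into $\int h\,\mathrm{He}_\alpha\,g\,d\gamma\,d\nu$. One of the monomials of $H$ then satisfies (iii), for $R$ large enough.

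### A.6 Proof of Theorem 3.2

Choose $\mathcal W$ with $k(\mathcal W)=k$, and let $r\ge1$ be its codimension. Split $T$ into its independent parts $T_1$ along $\mathcal W$ and $T_2$ along $\mathcal W^\perp$. By Lemma B.1, with probability at least $1-\ell^{-2}$,
$$\max_{i,i'}\big|x_i\cdot x_{i'}/d-\mathbf 1\{i=i'\}\big|\le\epsilon:=\ell^Cd^{-1/2}.$$
Condition on such a design and on $T_1$.

**A reference law.** Let $\pi_i(y\mid z)$ be the density of $Y_i$ given $T_2x_i=z$, and put $\bar\pi_i(y)=\int\pi_i(y\mid z)\,\gamma(dz)$. Write $\mathbb E_0$ for expectation when the labels are independent with densities $\bar\pi_i$.

The functions $f_i(z,y)=\pi_i(y\mid z)/\bar\pi_i(y)-1$ satisfy $|f_i|\le G^2$ and $\mathbb E_0f_i(z,Y_i)=0$. They have Hermite rank at least $k$ in $z$, for almost all $T_1$ and $y$. These statements include the label "rejected", whose probability $1-\int g\,d\nu/(2G)$ lies in $[1/2,1]$. They also hold for the original data in a regression model.

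The likelihood ratio of the labels is $\sum_{S\subset\{1,\dots,n\}}\psi_S$, where
$$\psi_S=\mathbb E_{T_2}\prod_{i\in S}f_i(T_2x_i,Y_i).$$
Put $\rho^2=4\ell\sqrt m\,\epsilon$ and $\eta=2G^2\rho^k$. The assumption on $n$ ensures that $\rho\le1$ and $\ell\sqrt n\,\eta\le1/10$. For $|S|\le2\ell$, the Gaussian vector $(T_2x_i)_{i\in S}$ has covariance within $\rho^2/2$ of the identity in Euclidean norm. Lemma B.2 gives the pointwise bound
$$|\psi_S|\le\eta^{|S|}.\tag{9}$$

**Comparison of second moments.** Write the Hoeffding decomposition under $\mathbb E_0$ as $F=\sum_{|A|\le\ell}F_A$. The expectation $\mathbb E_0[\langle F_A,F_B\rangle\psi_S]$ vanishes if some index lies in exactly one of $A,B,S$. By (9),
$$\big|\mathbb E|F|^2-\mathbb E_0|F|^2\big|\le\sum_{A,B}K_{AB}(\mathbb E_0|F_A|^2)^{1/2}(\mathbb E_0|F_B|^2)^{1/2},$$
where $K_{AB}$ is the sum of $\eta^{|S|}$ over nonempty $S$ with $A\triangle B\subset S\subset A\cup B$.

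Apply Schur's test to this symmetric matrix, with weights $n^{-|A|/2}$. An element of $A$ may lie in $B$ only, in both $B$ and $S$, or in $S$ only. An element outside $A$ lies in both or in neither. Therefore
$$\sum_BK_{AB}\,n^{(|A|-|B|)/2}\le(1+\eta+\sqrt n\,\eta)^{\ell}(1+\eta/\sqrt n)^n-1\le\tfrac12 .$$
It follows that $\mathbb E_0|F|^2\le2\,\mathbb E|F|^2$.

**Correlation with the target.** For $|S|\le\ell$, put
$$\Psi_S=\mathbb E_{T_2}\Big[T_2^\top T_2\prod_{i\in S}f_i(T_2x_i,Y_i)\Big].$$
Let $\Pi_S$ project on the span of $\{x_i:i\in S\}$. The matrix $T_2(I-\Pi_S)$ is centered and independent of the product. So the off-diagonal blocks of $\Psi_S$ vanish, and the block orthogonal to this span is $\psi_S\,r(I-\Pi_S)/d$.

In an orthonormal basis of the span, each entry of $T_2^\top T_2$ is a quadratic form in $(T_2x_i)_{i\in S}$, bounded by $2d^{-1}\sum_{i\in S}|T_2x_i|^2$. Multiplication by such a form lowers Hermite rank by at most two. Lemma B.2 and $\rho^2\ge d^{-1/2}$ give
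$$|\Psi_S|\lesssim(d^{-1/2}+d^{-1}\rho^{-2})\,\eta^{|S|}\lesssim d^{-1/2}\eta^{|S|}.$$
Each $\Psi_S$ has mean zero under $\mathbb E_0$ in each of its labels. Consequently
$$\mathbb E\langle F,T_2^\top T_2\rangle=\sum_{|S|\le\ell}\mathbb E_0\langle F_S,\Psi_S\rangle\lesssim d^{-1/2}(1+\eta^2)^{n/2}(\mathbb E_0|F|^2)^{1/2}\lesssim d^{-1/2}(\mathbb E|F|^2)^{1/2}.$$
Since $\mathbb E|T_2^\top T_2|^2\ge r$, expanding the square gives $\mathbb E|F-T_2^\top T_2|^2\ge r-\ell^C/d$.

Apply this to $F-T_1^\top T_1$ and remove the conditioning. Finally, $|\Pi-T^\top T|=|I-TT^\top|$ has $L^2$ norm $O(d^{-1/2})$. The assumption $1\le n\le\ell^{-C}d^{k/2}$ makes $d$ at least a large power of $\ell$, and the theorem follows. ∎

### A.7 Proof of Theorem 3.3

Take $\ell=O(\log d)$. Let $v$ be the unit vector along the row of $T$, and let $S$ have law $g\gamma$. All statements below hold with probability tending to one. As in A.4, $p\le2(\sup g)\,q$.

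**Cumulants of the data.** Let $\kappa_j^p$ and $\kappa_j^q$ be the cumulant tensors of $p$ and $q$. The ratio of their moment generating functions is
$$\Phi(t)=c_T^{-1}\sum_{j\ge0}\langle\tau_j(g),t^{\otimes j}\rangle/j!.$$
Expand $\nabla\log\Phi=\nabla\Phi/\Phi$. Proposition 2.3(c) gives $\|(I-\Pi)(\kappa_j^p-\kappa_j^q)\|\lesssim d^{-1/4}$ for each fixed $j\ge1$. Combining this with Proposition 2.3(b), or with isotropy when $j=2$, we obtain
$$\|(I-\Pi)\kappa_j^p(v,\cdot)\|\lesssim d^{-1/4}\qquad(j\ge2).\tag{10}$$
By Proposition 2.3(a), each fixed moment of $v\cdot X$ is within $\ell^Cd^{-1/4}$ of that of $S$. In particular, $\kappa_k^p(v,\dots,v)$ tends to $c_k=\int\mathrm{He}_k\,g\,d\gamma\ne0$.

**Whitening.** The matrix $\mathbb E_pXX^\top-I=\tau_2(g)/c_T$ is symmetric. Proposition 2.3(c) and $\mathbb ES^2=1$ show that its norm is $\lesssim d^{-1/4}$. By Lemma B.3, the empirical second-moment matrix $\hat\Sigma$ of $X$ also satisfies $\|\hat\Sigma-I\|\lesssim d^{-1/4}$.

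The whitened observations are $O\hat\Sigma^{-1/2}X_i$ for some orthogonal $O$, and the later steps are rotation equivariant. Condition on the first part of the sample. The factor $\hat\Sigma^{-1/2}$ preserves the moment bounds up to constants. It changes flattenings of cumulants by $o(1)$ in operator norm, and laws of projections by $o(1)$ in $W_1$. We may therefore argue with $X$ itself.

**The list contains a good vector.** By Proposition 2.2(c), we can choose $\Lambda=CP^{k/2}$ so that every flattening of $\kappa_k^p$ has norm at most $\Lambda/2$. Let $\kappa$ be its $d^2\times d^{k-2}$ flattening.

The matrix $\kappa\kappa^\top$ satisfies the first two constraints of step 3; the sum in the second is the Gram matrix of the $d\times d^{k-1}$ flattening. It satisfies the third by Proposition 2.2 and Lemma B.3, because the estimation error is $\lesssim d/\sqrt n+d^{k/2}/n$. Thus the program is feasible, and any solution has $\|\Gamma-\kappa\kappa^\top\|\le2\delta^2$.

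Put $J(w)=(w\otimes I)^\top\Gamma^{1/2}$. For small fixed $\delta$, (10) and the limit $c_k$ give
$$\|J(v)\|\ge|c_k|/2,\qquad\|(I-\Pi)J(v)\|\le2\delta.$$
The constraints say that $\sum_iJ(e_i)J(e_i)^\top$ and $\sum_iJ(e_i)^\top J(e_i)=\Gamma$ have norm at most $\Lambda^2$. Write a standard Gaussian vector as $w=\theta v+w_\perp$. Jensen's inequality and (12) give $\mathbb E\|J(w_\perp)\|\le C\Lambda\sqrt{\log d}$.

Since $\theta$ is independent of $w_\perp$, the two events
$$\|J(w_\perp)\|\le2C\Lambda\sqrt{\log d},\qquad\theta\ge2C\Lambda\sqrt{\log d}/\delta$$
occur together with probability at least $d^{-C'\Lambda^2/\delta^2}$. When they do, $\|J(w)/\theta-J(v)\|\le\delta$. The leading left singular vector of $J(w)$ is then within $C\delta$ of $\pm v$. With a large enough constant in step 4, the list contains such a vector.

**The index selects a good vector.** Let $u\perp v$ be a unit vector. Let $V_u$ have the law of $u\cdot X$ under $q$, and be independent of $S$. By the first part of the proof, every fixed joint cumulant of $(v\cdot X,u\cdot X)$ under $p$ is within $o(1)$ of that of $(S,V_u)$, uniformly in $u$.

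Both laws have exponential tails with constants independent of $d,q,u$, by log-concavity and boundedness of $g$. Laws with such tails form a $W_1$-compact family, and they are determined by their moments. A subsequence argument shows that closeness of finitely many moments forces $W_1$ distance at most $\delta$. Since $V_u$ is log-concave, (6) gives
$$\Delta(w\cdot X)\le|w\cdot v|\,\Delta(S)+\delta\quad\text{for all unit }w.$$
The good vector on the list has index at least $\Delta(S)-C\delta$. Moreover $\Delta(S)>0$, because log-concavity is preserved by weak limits. The selected vector therefore satisfies $|w\cdot v|\ge1-C\delta/\Delta(S)$. A small $\delta$, depending on $g$ and $\varepsilon$, gives the required angle.

It remains to implement step 5. Clip the projections at a constant level that changes their laws by at most $\delta/3$ in $W_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each clipped empirical law is within $\delta/3$ of its population law with probability at least $1-2e^{-cn}$. The list has $\exp\{O(\log^{k+1}d)\}$ entries, so a union bound applies.

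The infimum defining $\Delta$ may be restricted to log-concave laws with bounded first absolute moment. These form a $W_1$-compact set, so a fixed finite $\delta/3$-net suffices. The total running time is $d^{O(P^k)}$. ∎

## B Additional proofs and results

The Poincaré inequality tensorizes. For $\lambda\ge2$ it implies
$$\|f-\mathbb Ef\|_\lambda\le C\lambda\sqrt P\,\big\||\nabla f|\big\|_\lambda.\tag{11}$$
To see this, center $f$ and apply the inequality to $|f|^{\lambda/2}$. Hölder's inequality gives $\|f\|_\lambda^2\le\|f\|_{\lambda/2}^2+P\lambda^2\||\nabla f|\|_\lambda^2/4$, which can be iterated.

We use three published inequalities. For $d_1\times d_2$ matrices $J_i$ and independent standard normal $\theta_i$ [Tropp, 2015, Theorem 4.1.1],
$$\mathbb E\Big\|\sum\theta_iJ_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum J_iJ_i^*\Big\|,\Big\|\sum J_i^*J_i\Big\|\Big\}^{1/2}.\tag{12}$$
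For a matrix-valued polynomial $J$ of a centered Gaussian vector $T$, and an independent copy $T'$ [Pisier, 1986, Theorem 2.2],
$$\mathbb E\|J(T)-\mathbb EJ(T)\|\le\tfrac\pi2\,\mathbb E\|DJ(T)[T']\|.\tag{13}$$
For a sum $\Sigma=\sum S_i$ of independent centered complex $d_1\times d_2$ matrices [Tropp, 2016, Theorem I],
$$\mathbb E\|\Sigma\|^2\le C\log^2(d_1+d_2)\Big(\|\mathbb E\Sigma\Sigma^*\|+\|\mathbb E\Sigma^*\Sigma\|+\mathbb E\max_i\|S_i\|^2\Big).\tag{14}$$

**Lemma B.1** *If $q$ is admissible and $X,X'$ are independent with law $q$, then $\big||X|^2-d\big|+\big||X'|^2-d\big|+|X\cdot X'|\lesssim\sqrt d$ with probability at least $1-e^{-\ell^2}$.*

**Proof.** Take $\lambda=\ell^2$. By (11), $\||X|\|_\lambda\lesssim\sqrt d$. Apply (11) again to $|X|^2$ and, given $X'$, to $X\cdot X'$. The sum thus has $L^\lambda$ norm $\lesssim\sqrt d$, and Markov's inequality concludes. ∎

A function has *Hermite rank* at least $i$ if it is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $i$. The next lemma is a variant of the moment bounds of Taqqu [1977].

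**Lemma B.2** *Let $\Phi\in L^2(\gamma)$ have Hermite rank at least $i$. Let $V\sim\mathcal N(0,I+E)$, where $|E|\le\rho^2/2$ and $0<\rho\le1$. Then $|\mathbb E\Phi(V)|\le2\rho^i\|\Phi\|_{L^2(\gamma)}$.*

**Proof.** Write $V=\rho V'+\sqrt{1-\rho^2}\,V''$, with independent $V'\sim\mathcal N(0,I+E/\rho^2)$ and $V''\sim\gamma$. Averaging over $V''$ multiplies the Hermite component of degree $j$ by $\rho^j$. The density of $V'$ with respect to $\gamma$ has squared $L^2(\gamma)$ norm $\det(I-E^2/\rho^4)^{-1/2}\le(3/4)^{-1/2}$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma B.3** *Let $Z$ be a random $d_1\times d_2$ matrix with mean $\beta$, where $d_1\le n$ and $d_2\le n^C$. Suppose that $\|u^*Zb\|_{(\log n)/3}\le\sigma|u||b|$ for all $u,b$. Let $\bar Z'$ and $\bar Z''$ be independent averages of between $cn$ and $n$ independent copies. With probability $1-O(\ell^{-2})$,*
$$\|\bar Z'-\beta\|\lesssim\sigma\sqrt{\frac{d_1+d_2}n},\qquad\|\bar Z'\bar Z''^*-\beta\beta^*\|\lesssim\sigma^2\left(\sqrt{\frac{d_1}n}+\frac{\sqrt{d_1d_2}}n\right).$$

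**Proof.** Summing over basis vectors gives $\|\mathbb EZZ^*\|\le d_2\sigma^2$ and $\|\mathbb EZ^*Z\|\le d_1\sigma^2$. By Minkowski's inequality, $|Z|$ has $L^{(\log n)/3}$ norm at most $\sigma\sqrt{d_1d_2}$. Hence $\mathbb E\max_i\|Z_i\|^2\le e^6\sigma^2d_1d_2$. The first claim follows from (14), Markov's inequality and $d_1\le n$.

In particular, $\|\bar Z''\|\lesssim\sigma(1+\sqrt{d_2/n})$. Write
$$\bar Z'\bar Z''^*-\beta\beta^*=(\bar Z'-\beta)\bar Z''^*+\beta(\bar Z''-\beta)^*.$$
Given $\bar Z''$, apply the first claim to the $d_1\times d_1$ matrix $Z\bar Z''^*$, whose parameter is $\sigma\|\bar Z''\|$. Apply it also to $Z\beta^*$, whose parameter is at most $\sigma^2$. Adding the two bounds proves the second claim. ∎

**Lemma B.4** *For $g$ as in Section 2.2, $k(g)$ is finite, and there are $R$ and $c>0$ with the following property. For all orthonormal coordinates on $\mathbb R^m$ and all $0\le r<m$, some monomial $h(z_1,\dots,z_r,y)$ of degree at most $R$ and some $\alpha$ supported on $\{r+1,\dots,m\}$, with $1\le|\alpha|\le k(g)$, satisfy*
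$$\Big|\int h\,\mathrm{He}_\alpha\,g\,d\gamma\,d\nu\Big|\ge c.$$

**Proof.** Fix the coordinates and $r$, and let $\mathcal W$ be the span of the first $r$ axes. By minimality of $m$, $k(\mathcal W)$ is finite. For some $\alpha$ with $|\alpha|=k(\mathcal W)$, the corresponding Hermite coefficient of $g$ is a nonzero bounded function of $(z_1,\dots,z_r,y)$. Polynomials are dense in $L^2(\gamma\otimes\nu)$, so some monomial $h$ makes the integral nonzero.

The integral is continuous in the choice of coordinates, and the orthogonal group is compact. A finite subcover gives $R$, $c$ and a uniform bound on $k(\mathcal W)$. ∎
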